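# Optimal Dimension for Bundles of Bindings in Vector Symbolic Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAP-I vector symbolic architecture (VSA) represents symbols by random sign vectors and combines them by addition (bundling), element-wise multiplication (binding), and rotation. Clarkson, Ubaru, and Yang showed that dimension $O(\varepsilon^{-2}C^{k\log k}\log^{k+1}(kn/\varepsilon\delta))$ preserves the squared norm of a bundle of $n$ bindings of order $k$, with relative error $\varepsilon$ and failure probability $\delta$. At constant accuracy, known hypercontractive arguments reduce this to $e^{2k+o(k)}$.

We show that the base $e^2$ can be lowered for every fixed $\varepsilon$ and $\delta$. For $\varepsilon=1/2,1/3,1/4,\dots$, the optimal dimension is
$$\exp\big((1+\cos\pi\varepsilon+o(1))\,k\big).$$
This holds for the ordinary norm at $\delta=1/2$, and for a fixed weighted norm at $\delta=O(1/k)$. The proof rests on a new sharp bound for the mass of a homogeneous polynomial on a small subset of the cube.

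For expressions that mix binding and rotation, we also determine the optimal dimension whenever $\delta$ and $k\varepsilon\delta$ are below an absolute constant, up to a factor $e^{o(k)}$ that depends only on $k$.

## 1 Introduction

A VSA stores a symbolic structure in one vector and compares structures by dot products. Its *representation capacity* is measured by the dimension needed for these comparisons to be accurate.

Clarkson, Ubaru, and Yang [1] reduced this question, for MAP-I, to the Johnson–Lindenstrauss (JL) property of certain random matrices with dependent entries. They proved that property for sequences and for bundles of bindings. This paper improves their dimension bounds and proves matching lower bounds.

### 1.1 Background on MAP-I

Each of $d$ symbols has an *atomic vector*. These are the columns of a matrix $S\in\{\pm1\}^{m\times d}$ with independent uniform entries. The operations are:

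- **Bundling:** vector addition, used to form sets.
- **Binding:** the element-wise product $\circ$, used to form tuples.
- **Rotation:** the cyclic shift $(Rx)_i=x_{i+1}$, used to mark positions.

For example, a $k$-uniform hypergraph is stored by binding the vertices of each edge and bundling the edges. A text can be stored as the bundle of its $k$-grams $S_{*a_1}\circ RS_{*a_2}\circ\cdots\circ R^{k-1}S_{*a_k}$.

### 1.2 Overview of Contributions and Related Work

Theorem 2 gives the exponential growth rate of the dimension in $k$ at constant accuracy. Theorems 5 and 6 treat smaller errors and failure probabilities, and allow rotations inside bindings. These upper bounds depend neither on the number of symbols nor on the size of the bundle.

#### 1.2.1 Connections to Sketching and the Analysis of Boolean Functions

When the $k$ factors of a binding come from independent codebooks, the encoding is a Khatri–Rao sketch. For these sketches, Ahle and Knudsen [2] proved that
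$$C^k\big(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-1}\log^k(1/\delta)\big)$$
rows suffice, and that this is tight for fixed $k$. See [3, 4] for recent work on subspaces and sparse factors. The argument of [2] extends to a shared codebook through Bonami's inequality, so we claim no novelty for fixed $k$ without rotations. For a single rotated symbol without binding, linear dependence on the number of rotations is known in the Toeplitz setting [5].

For growing $k$, the closest work is by Weinberger [6], on sampling polynomials of degree at most $k$ on the cube. Proposition C.2 there obtains the dimension-free scale $\exp(2k+O(k^{1/3}))$ from hypercontractivity and clipping. Our Lemma 14 is the same calculation, optimized at every tail level. Related uncertainty principles are due to Polyanskiy and Samorodnitsky [7] and Kirshner and Samorodnitsky [8]. The link between sample size and the typical value of a density appears in Chatterjee and Diaconis [9].

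To get below $e^{2k}$, we use the fact that a bundle of $k$-bindings is a *homogeneous* polynomial. The tool is Weissler's complex hypercontractivity [10], which Eskenazis and Ivanisvili [11] used to bound Fourier multipliers. We combine it with the averaging over roots of unity that Stechkin [12] used for Turán's problem on positive definite functions.

#### 1.2.2 Other Analyses of VSA Capacity

Thomas, Dasgupta, and Rosing [13] bound capacity in terms of the incoherence of the codebook. We use the formulation of [1] and improve its Theorems 9, 10, and 12 and Corollary 13. Its results on MAP-B, Hopfield networks, and Bloom filters are not considered here.

## 2 Technical Overview and Statements of Results

**Notation and Terminology.**

- Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.
- $a=(1\pm\varepsilon)b$ means $|a-b|\le\varepsilon b$.
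- $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$.
- $\mu$ is the uniform probability measure on the cube, and norms of functions are taken with respect to $\mu$.
- $G,G_1,G_2,\dots$ are independent standard Gaussians.

### 2.1 Expressions as the Output of a Linear Map

**Definition 1.** Let $\Omega\subset[d]\times\mathbb Z_m$ contain at most $K$ pairs with any given first coordinate. The associated *MAP matrix* $\Phi$ of *order* $k$ and *multiplicity* $K$ has a column for each nonempty $I\subset\Omega$ with $|I|\le k$. That column is $m^{-1/2}$ times the binding of the vectors $R^jS_{*a}$ over $(a,j)\in I$.

Sequences of sets in which each symbol occurs at most $K$ times are the case $k=1$. As in [1], $S^{\odot k}$ denotes the matrix whose columns are the bindings of exactly $k$ distinct unrotated atomic vectors, and $\bar S^{\odot k}=m^{-1/2}S^{\odot k}$. The latter is a submatrix of a MAP matrix with $K=1$.

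For a coefficient vector $v\neq0$, put $f_v(x)=\sum_Iv_I\prod_{\omega\in I}x_\omega$, so that $\mathbb Ef_v^2=\|v\|^2$. Then
$$\frac{\|\Phi v\|^2}{\|v\|^2}=\frac1m\sum_{i=1}^mY_i,\qquad Y_i=\frac{f_v(x^{(i)})^2}{\|v\|^2},\qquad x^{(i)}_{(a,j)}=S_{i+j,a}.\tag{1}$$
Each $x^{(i)}$ is uniform on $\{\pm1\}^\Omega$, and each entry of $S$ occurs in at most $K$ of them. We write $Y$ for a variable with the common law of the $Y_i$, so $\mathbb EY=1$.

### 2.2 Bundles of Bindings at Constant Accuracy

A *weighting* is a probability vector $\lambda\in\mathbb R^m$, chosen before $S$. It defines $\|x\|_\lambda^2=\sum_i\lambda_ix_i^2$, and $\|S^{\odot k}v\|_\lambda^2$ is an unbiased estimate of $\|v\|^2$. The uniform weighting gives the usual estimate $\|\bar S^{\odot k}v\|^2$. Put
$$\gamma(\varepsilon)=1+\cos\pi\varepsilon .$$

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1/2]$ and $\eta>0$. The following hold for all sufficiently large $k$, with asymptotic notation depending only on these parameters.*

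*(a) Let $r=\lceil(1-\delta)/(\varepsilon\delta)\rceil$ and $m\ge e^{(\gamma(1/r)+\eta)k}$. For every $d$ and $v\in\mathbb R^{\binom dk}$, we have $\|\bar S^{\odot k}v\|^2=(1\pm\varepsilon)\|v\|^2$ with failure probability at most $\delta$.*

*(b) Let $r=\lceil1/\varepsilon\rceil$ and $m\ge e^{(\gamma(1/r)+\eta)k}$. There is an explicit weighting $\lambda$ such that, for every $d$ and $v\in\mathbb R^{\binom dk}$, we have $\|S^{\odot k}v\|_\lambda^2=(1\pm\varepsilon)\|v\|^2$ with failure probability $O(1/k)$.*

*(c) Let $m\le e^{(\gamma(\varepsilon)-\eta)k}$ and let $\lambda$ be any weighting. For all large $d$, the all-ones vector $v$ has $\|S^{\odot k}v\|_\lambda^2<(1-\varepsilon)\|v\|^2$ with probability $1-o(1)$.*

When $1/\varepsilon$ is an integer, (c) matches (b), and it matches (a) at $\delta=1/2$. The optimal bases for $\varepsilon=1/2,1/3,1/4$ are about $2.72$, $4.48$, and $5.51$, compared with $e^2\approx7.39$. For other $\varepsilon$, the coefficients of $k$ in (b) and (c) differ by $O(\varepsilon^3)$ as $\eta\to0$.

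A sample of $m$ rows typically misses any given set of measure much less than $1/m$. The question is therefore how much of $\mathbb Ef_v^2$ such a set can carry.

**Theorem 3.** *For each integer $r\ge2$ and each $\eta>0$, there are $\kappa>0$ and $k_0$ with the following property. Let $f$ be a real multilinear polynomial on a cube of any dimension, homogeneous of degree $k\ge k_0$. If $\mu(A)\le e^{-(\gamma(1/r)+\eta)k}$, then*
$$\mathbb E[f^2;A]\le(1/r-\kappa)\,\mathbb Ef^2 .$$

The constant $\gamma(1/r)$ is sharp. A smaller one would improve Theorem 2(b) beyond the limit in Theorem 2(c).

**Roadmap for Proofs.** Theorem 3 is proved in §4.1, and Theorem 2 in §4.2.

### 2.3 Bindings with Rotations at Every Accuracy

**Definition 4.** For $s\ge0$, let $\tau=\tau(s)\ge0$ solve $k(\sinh\tau-\tau)=s$, and put
$$H_k(s)=\exp\big(k(1+\tau+e^{-\tau})\big).$$
With $\sigma=4/3-\log3\approx0.235$, define
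$$\Psi_k(\varepsilon,\delta)=\frac1\varepsilon H_k\Big(\log\frac1{\varepsilon\delta}\Big)+\frac{9^k\log(1/\delta)}{\varepsilon^2}\,\mathbf 1[\varepsilon\le e^{-\sigma k}].$$

Lemma 13 shows that $H_k(s)$ is at most both $\exp(2k+2k^{1/3}s^{2/3})$ and $(30(1+s/k))^k$. The first term of $\Psi_k$ accounts for one very large coordinate. The second is the variance term, which is needed only when $\varepsilon$ is exponentially small in $k$.

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1/2]$, and let $\Phi$ have order $k$ and multiplicity $K$. If*
$$m\ge K\,\Psi_k(\varepsilon,\delta)\,e^{Ck^{1/3}},$$
*then each real vector $v$ satisfies $\|\Phi v\|^2=(1\pm\varepsilon)\|v\|^2$ with failure probability at most $\delta$.*

**Theorem 6.** *Let $\varepsilon\le1/2$, $\delta\le c$, and $\varepsilon\delta\le c/k$. Let $m$ be any multiple of $K$ with*
$$m\le K\,\Psi_k(\varepsilon,\delta)\,e^{-Ck^{1/3}\log^{2/3}(2k)}.$$
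*Then the conclusion of Theorem 5 fails for some MAP matrix of order $k$ and multiplicity $K$, and some $0/1$ vector supported on bindings of exactly $k$ factors.*

**Corollary 7.** *Fix $k$, and let $\varepsilon\le1/2$ and $\delta$ be sufficiently small in terms of $k$. The least dimension beyond which the conclusion of Theorem 5 always holds is*
$$\Theta_k\Big(K\big(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-1}\log^k(1/\delta)\big)\Big).$$

The same tools extend the exact intersection bound of [1, Theorem 6] from sets of symbols to sets of bindings of rotated symbols.

**Theorem 8.** *Let $\Phi$ have order $k$ and multiplicity $K$. Consider $M$ pairs of $0/1$ vectors $v,w$ with $\|v\|_1\|w\|_1\le N$, where $N\ge1$. If $m\ge CK\min\{9^k,\sqrt N\}\,N\log(2M/\delta)$, then with probability at least $1-\delta$, the value $(\Phi v)^\top\Phi w$ rounds to $v^\top w$ for every pair.*

**Roadmap for Proofs.** Theorems 5 and 8 are proved in §5.1. Theorem 6 and Corollary 7 are proved in §5.2.

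### 2.4 Summary of Contributions

In the table, $\ell=\log(1/\delta)$ and $n=\|v\|_1$. Lower bounds hold in the ranges stated above.

| Structure | Dimension in [1] | Dimension here | Result |
|---|---|---|---|
| $k$-bindings, fixed $\varepsilon=1/r$, $\delta=1/2$ | $O(C^{k\log k}\log^{k+1}(kn))$ | $e^{(1+\cos(\pi/r)+o(1))k}$ | Thm. 2 |
| $k$-bindings | $O(\varepsilon^{-2}C^{k\log k}\log^{k+1}\frac{kn}{\varepsilon\delta})$ | $\Psi_k\,e^{\pm o(k)}$ | Thms. 5, 6 |
| Bindings with rotations | not treated | $K\Psi_k\,e^{\pm o(k)}$ | Thms. 5, 6 |
| Sequences of length $L$ | $O(L^2\varepsilon^{-2}\log\frac L\delta)$ | $O(L\varepsilon^{-2}\ell)$ | Thm. 5 |
| Sequences of multiplicity $K$ | $O(K^2\varepsilon^{-2}\log\frac K{\varepsilon\delta})$ | $\Theta(K\varepsilon^{-2}\ell)$ | Cor. 7 |

At constant accuracy, we do not determine the exact exponent when $1/\varepsilon$ is not an integer, or for the uniform weighting with fixed $\delta<1/2$. In both cases Theorem 2 places it in $[\gamma(\varepsilon),2)$.

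## 3 Preliminaries and Concentration Inequalities

**Theorem 9** (Bonami; see [14, Theorem 9.21]). *If $f$ has degree at most $k$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$.*

For $z\in\mathbb C$, let $T_z$ multiply each Fourier coefficient of degree $j$ by $z^j$.

**Theorem 10** (Weissler [10]; see also [15, §1]). *Let $1<p\le2\le q<\infty$. If $|p-2-z^2(q-2)|\le p-|z|^2q$, then $\|T_zg\|_q\le\|g\|_p$ for every complex function $g$ on a cube.*

**Theorem 11** (Finner [16]). *Let $Z_1,\dots,Z_m\ge0$ be functions of independent random variables, each of which is an argument of at most $K$ of the functions. Then $\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^K)^{1/K}$.*

Let $F$ be a real function on $\{\pm1\}^\Omega$, and put $\bar F=\frac1m\sum_iF(x^{(i)})$. Taking $Z_i=e^{\beta F(x^{(i)})/K}$ with $\beta>0$ gives
$$\Pr[\bar F\ge y]\le\big(e^{-\beta y}\,\mathbb Ee^{\beta F}\big)^{m/K}.\tag{2}$$
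This is the Chernoff bound for $m/K$ independent samples, as in the read-$K$ inequality of [17]. In particular, if $|F-\mathbb EF|\le B$ and $\operatorname{Var}F\le V$, the usual proof of Bernstein's inequality gives
$$\Pr\big[|\bar F-\mathbb EF|\ge y\big]\le2\exp\Big(-\frac mK\cdot\frac{y^2}{2V+2By/3}\Big).\tag{3}$$

We also use two standard facts about independent uniform signs $\xi_i$.

- The contraction principle [18, Theorem 4.4]: if $|c_i|\le d_i$, then $\Pr[|\sum c_i\xi_i|>y]\le2\Pr[|\sum d_i\xi_i|>y]$.
- The binomial lower bound: $\Pr[\sum_{i\le N}\xi_i>y]\ge ce^{-Cy^2/N}$ for $0\le y\le N/2$.

The Hermite polynomials are given by $\mathrm{He}_0=1$, $\mathrm{He}_1=x$, and $\mathrm{He}_{j+1}=x\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. The polynomials $h_j=\mathrm{He}_j/\sqrt{j!}$ are orthonormal for the Gaussian measure. They satisfy Cramér's inequality $h_j(x)^2\le e^{x^2/2}$ [19]. We include short proofs of two classical limits.

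**Lemma 12.**

*(a) Let $e_j$ be the elementary symmetric polynomial of degree $j$ in $N$ independent signs. As $N\to\infty$, the variable $e_j^2/\binom Nj$ converges in law to $h_j(G)^2$.*

*(b) Let $D_k(y)=\mathbb E[h_k(G)^2;\,G^2/2\le yk]$, and let $U$ be uniform on $[0,\pi]$. As $k\to\infty$, $D_k(y)$ converges uniformly to $D(y)=\Pr[1+\cos U\le y]$.*

*Proof.* (a) We have $e_1e_j=(j+1)e_{j+1}+(N-j+1)e_{j-1}$. So $E_j=j!\,e_j/N^{j/2}$ satisfies
$$E_{j+1}=E_1E_j-j\Big(1-\frac{j-1}N\Big)E_{j-1}.$$
This tends to the Hermite recurrence, and $E_1$ tends in law to $G$.

(b) Iterating $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ writes $\mathbb E[h_k(G)^2G^{2n}]$ as a sum over $\binom{2n}n$ closed walks. For fixed $n$, each walk has weight $(1+o(1))k^n$. Under the probability density $h_k(G)^2$, the $n$th moment of $G^2/2k$ therefore tends to $2^{-n}\binom{2n}n=\mathbb E(1+\cos U)^n$. The limit law has compact support, so convergence in law follows. The convergence is uniform because $D$ is continuous. ∎

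## 4 Analysis of Bindings Using Complex Hypercontractivity

### 4.1 Mass on Small Sets

We restrict $f$ to $A$ and study the distribution of its Fourier weight over degrees. After damping, the characteristic function of this distribution nearly vanishes outside a short arc. This limits the weight on any single degree.

*Proof of Theorem 3.* Write $\gamma=\gamma(1/r)$ and assume $\mathbb Ef^2=1$. Replace $A$ by $A\cup(-A)$, so that $A$ is symmetric and $\mu(A)\le2e^{-(\gamma+\eta)k}$. Let $u=\mathbb E[f^2;A]$, which we may assume is positive, and put $g=f\mathbf 1_A/\sqrt u$.

Since $g(-x)=(-1)^kg(x)$, all degrees occurring in $g$ have the parity of $k$. For $n\in\mathbb Z$, let $w_n$ be the sum of the squared Fourier coefficients of $g$ of degree $k+2n$. By Parseval's identity and the homogeneity of $f$,
$$\sum_nw_n=1,\qquad w_0\ge(\mathbb E[fg])^2=u .$$
Define the entire function
$$F(\zeta)=\sum_nw_ne^{2\mathrm in\zeta}=e^{-\mathrm ik\zeta}\,\mathbb E\big[g\,T_{e^{\mathrm i\zeta}}g\big].$$

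**Step 1: a bound off the real axis.** Let $\zeta=\theta+\mathrm i\nu$ with $\nu>0$, and put
$$z=e^{\mathrm i\zeta},\qquad\beta=\frac{2\nu}{e^\nu+|\cos\theta|}<1,\qquad p=2-\beta,\qquad q=2+\beta .$$
The condition in Theorem 10 is $\beta(|1+z^2|+1+|z|^2)\le2(1-|z|^2)$. After division by $2|z|$, it becomes
$$\beta\,(|\cos\zeta|+\cosh\nu)\le2\sinh\nu .$$
It holds because $|\cos\zeta|=(\cos^2\theta+\sinh^2\nu)^{1/2}\le|\cos\theta|+\sinh\nu$ and $\nu\le\sinh\nu$.

Let $q'$ be the exponent conjugate to $q$. Since $g$ is supported on $A$ and $\|g\|_2=1$, Theorem 10 and Hölder's inequality give
$$|\mathbb E[g\,T_zg]|\le\|g\|_{q'}\|g\|_p\le\mu(A)^{1/p-1/q}\le\mu(A)^{\beta/2}.$$
Hence
$$|F(\theta+\mathrm i\nu)|\le e^{k\nu}\,\mu(A)^{\nu/(e^\nu+|\cos\theta|)}.\tag{4}$$

Take $\nu=k^{-1/2}$, with $k$ large enough that $e^\nu\le1+\eta/4$. Fix $\alpha\in(0,\pi/2r)$ with $\cos(\pi/r-2\alpha)\le\cos(\pi/r)+\eta/2$.

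The right side of (4) is always at most $e^{\sqrt k}$. If $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\pi/r-2\alpha$, it is at most
$$2\exp\Big(\sqrt k\Big(1-\frac{\gamma+\eta}{\gamma+3\eta/4}\Big)\Big)=2e^{-c_1\sqrt k},$$
where $c_1>0$ depends only on $r$ and $\eta$.

**Step 2: returning to the real axis.** Put $\tilde w_n=w_ne^{-2n^2/k}$ and $\varphi(\theta)=\sum_n\tilde w_ne^{2\mathrm in\theta}$. The formula for the Gaussian characteristic function gives
$$e^{-2n^2/k}=e^{1/2}\,\mathbb E\big[e^{-\mathrm iG}e^{2\mathrm in(G+\mathrm i)/\sqrt k}\big].$$
Therefore
$$\varphi(\theta)=e^{1/2}\,\mathbb E\Big[e^{-\mathrm iG}F\Big(\theta+\frac{G+\mathrm i}{\sqrt k}\Big)\Big].$$
Split this expectation according to whether $|G|\le\alpha\sqrt k$. By Step 1, whenever $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\pi/r-\alpha$,
$$|\varphi(\theta)|\le\rho_k:=2e^{1/2}\big(e^{-c_1\sqrt k}+e^{\sqrt k-\alpha^2k/2}\big).\tag{5}$$
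Note that $\rho_k\to0$.

**Step 3: averaging over roots of unity.** We have
$$\sum_{l=0}^{r-1}\varphi(\theta+\pi l/r)=r\sum_{r\mid n}\tilde w_ne^{2\mathrm in\theta}.$$
For $|\theta|\le\alpha$, (5) applies to all terms with $l\ne0$. So
$$\Big|\varphi(\theta)-r\sum_{r\mid n}\tilde w_ne^{2\mathrm in\theta}\Big|\le r\rho_k\qquad(|\theta|\le\alpha).\tag{6}$$
Let $w'$ be the sum of $\tilde w_n$ over nonzero multiples $n$ of $r$. Since $\tilde w_0=w_0$, $\varphi(0)\le1$, and $r\ge2$, the case $\theta=0$ gives
$$w_0+w'\le1/r+\rho_k,\qquad\varphi(0)-w_0\ge w_0-r\rho_k.\tag{7}$$

To obtain a strict gap below $1/r$, we bound $w'$ from below. For $n\ne0$, the numbers $1-\sin(2n\alpha)/(2n\alpha)$ lie in $[c_2,2]$ for some $c_2=c_2(\alpha)>0$. Take the expression inside the absolute value in (6), and subtract its average over $[-\alpha,\alpha]$ from its value at $0$. This yields
$$c_2(\varphi(0)-w_0)\le2rw'+2r\rho_k .$$
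By the second inequality of (7), $w'\ge c_2w_0/(2r)-2\rho_k$. By the first,
$$u\le w_0\le\frac{1/r+3\rho_k}{1+c_2/(2r)} .$$
The right side depends only on $k,r,\eta$, and its limit as $k\to\infty$ is less than $1/r$. ∎

### 4.2 The Threshold for Norm Estimation

*Proof of Theorem 2.* Here $K=1$, so the $Y_i$ in (1) are independent. For (a) and (b), let $t=e^{(\gamma(1/r)+\eta/2)k}$. The event $Y>t$ has probability at most $1/t$. Theorem 3, applied with $\eta/2$, gives
$$u:=\mathbb E[Y;Y>t]\le1/r-\kappa\le\varepsilon-\kappa .$$

**(a)** The average of the variables $Y_i\mathbf 1[Y_i\le t]$ has mean $1-u$ and variance at most $t/m\le e^{-\eta k/2}$. With probability $1-o(1)$, it is therefore within $e^{-\eta k/8}$ of $1-u$.

On this event the full average is at least $1-\varepsilon$. It exceeds $1+\varepsilon$ only if the average of the variables $Y_i\mathbf 1[Y_i>t]$ exceeds $\varepsilon+u-e^{-\eta k/8}$. By Markov's inequality, the total failure probability is at most
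$$\frac u{\varepsilon+u}+o(1)\le\frac{1/r-\kappa}{\varepsilon+1/r-\kappa}+o(1).$$
For large $k$ this is less than $1/(1+r\varepsilon)\le\delta$.

**(b)** Let $\Lambda=\sum_{t\le i\le m}1/i$, which is at least $\eta k/3$ for large $k$. Put $\lambda_i=1/(i\Lambda)$ for $i\ge t$, and $\lambda_i=0$ otherwise.

We use the truncation from Kolmogorov's strong law. Let $Y_i'=Y_i\mathbf 1[Y_i\le ki]$. The probability that some $Y_i'$ differs from $Y_i$ is at most $\sum_{i\ge1}\Pr[Y>ki]\le1/k$. The mean of $\sum\lambda_iY_i'$ lies in $[1-u,1]$. Since the sum of $i^{-2}$ over integers $i\ge y$ is at most $2/y$ for $y>0$, its variance is at most
$$\frac1{\Lambda^2}\sum_{i\ge1}\frac{\mathbb E[Y^2;Y\le ki]}{i^2}\le\frac{2k}{\Lambda^2}\le\frac{18}{\eta^2k}.$$
By Chebyshev's inequality, $\sum\lambda_iY_i$ lies in $[1-u-\kappa,1+\kappa]\subset[1-\varepsilon,1+\varepsilon]$ with probability $1-O(1/k)$.

**(c)** Let $y=\gamma(\varepsilon)-\eta$, so that $D(y)<1-\varepsilon$. The all-ones vector has $f_v=e_k$. By Lemma 12(a) and the portmanteau theorem, it suffices to show that $\sum_i\lambda_ih_k(G_i)^2<1-\varepsilon$ with probability $1-o(1)$.

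Discard rows of weight zero. Let $y_i=\min\{y,k^{-1}\log(1/\lambda_i)\}$, and divide the rows into three classes.

- Rows with $G_i^2/2>y_ik+\sqrt k$. The probability that any exists is at most $2e^{-\sqrt k}\sum_i(\lambda_i+e^{-yk})\le4e^{-\sqrt k}$.
- Rows with $|G_i^2/2-y_ik|\le\sqrt k$. Their expected total contribution is at most $\sup_x\big(D_k(x+k^{-1/2})-D_k(x-k^{-1/2})\big)$. This is $o(1)$ by Lemma 12(b).
- Rows with $G_i^2/2<y_ik-\sqrt k$. By Cramér's inequality, each contributes at most $e^{-\sqrt k}$. Their total therefore has variance at most $e^{-\sqrt k}$. Its mean is at most $D_k(y)=D(y)+o(1)$.

The sum is thus at most $D(y)+o(1)$ with probability $1-o(1)$, uniformly in $m$ and $\lambda$. ∎

## 5 Analysis of Bindings with Rotations

We first collect the properties of $H_k$.

**Lemma 13.** *The function $H_k$ is continuous and increasing, with $H_k(0)=e^{2k}$. For $s,y\ge0$:*

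1. *$\log\big(H_k(s+y)/H_k(s)\big)$ is at most $2k^{1/3}y^{2/3}$, and at most $2ky/s$ if $s>0$.*
2. *$(1+s/k)^k\le H_k(s)\le(30(1+s/k))^k$.*
3. *$e^{-s}H_k(s)\le9^k$, with equality at $s=\sigma k$, where $e^\tau=3$.*
4. *If $s\le\sigma k$, then $(1+y)H_k(s)\le12H_k(s+y)$.*
5. *On a compact interval of positive $y$, the function $H_k(s+y)/y$ is largest at an endpoint.*

*Proof.* Let $\phi_k=\log H_k$. Differentiation gives $\phi_k'(s)=2/(e^\tau-1)$, so $\phi_k$ is increasing and concave. From $s/k=\sinh\tau-\tau$ and $\tau\le e^\tau/4+1/2$, we get
$$1+s/k\le e^\tau\le4(1+s/k).\tag{8}$$
This proves item 2 and the second bound in item 1. For the first bound, concavity gives
$$\phi_k(s+y)-\phi_k(s)\le\phi_k(y)-\phi_k(0)\le k\,\tau(y)^2/2,$$
and $\tau(y)^3\le6y/k$. Item 3 follows because $\phi_k'=1$ exactly when $e^\tau=3$.

For item 4, use $\phi_k(s)=k\phi_1(s/k)$ and concavity twice:
$$\phi_k(s+y)-\phi_k(s)\ge k\big(\phi_1(\sigma+y/k)-\phi_1(\sigma)\big)\ge\phi_1(\sigma+y)-\phi_1(\sigma).$$
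Here $H_1(\sigma+y)\ge1+y$ and $H_1(\sigma)=3e^{4/3}<12$.

For item 5, the derivative has the sign of $2y+1-e^{\tau(s+y)}$. This expression is nonpositive at $y=0$. It is convex in $y$, because $de^\tau/ds=2/(k(1-e^{-\tau})^2)$ is decreasing. So the sign can change only from negative to positive. ∎

### 5.1 Upper Bounds

**Lemma 14.** *We have $\mathbb EY^2\le9^k$, and $\mathbb E[Y;Y>H_k(s)]\le e^{-s}$ for all $s\ge0$. If $s\le\sigma k$ and $t\ge H_k(s)$, then also $\mathbb E[Y^2;Y\le t]\le e^{-s}t$.*

*Proof.* The first claim is Theorem 9 with $q=4$. With $p=(1+e^\tau)/2$ and $q=2p$, the same theorem gives
$$\mathbb EY^p\le e^{k\tau p}=e^{-s}H_k(s)^{p-1},$$
where the equality follows by substituting Definition 4. The second claim follows from $\mathbb E[Y;Y>t]\le t^{1-p}\,\mathbb EY^p$. If $s\le\sigma k$, then $p\le2$, and the third claim follows from $\mathbb E[Y^2;Y\le t]\le t^{2-p}\,\mathbb EY^p$. ∎

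*Proof of Theorem 5.* We use a truncation of Fuk–Nagaev type. Put
$$n=m/K,\quad a=\log(1/\varepsilon),\quad\ell=\log(1/\delta),\quad J=\lceil\ell\rceil,\quad t_j=H_k(a+4+j).$$
Split $Y$ into its parts on $[0,t_0]$, $(t_0,t_J]$, and $(t_J,\infty)$.

**The high part.** By Lemma 14, its mean is at most $\varepsilon\delta/50$. Its average over the rows exceeds $\varepsilon/4$ with probability at most $\delta/12$.

**The middle part.** Call it $Z$, and let $\beta=\min_{1\le j\le J}j/(2t_j)$. Use $e^x\le1+xe^x$ and apply Lemma 14 on each interval $(t_{j-1},t_j]$:
$$\mathbb Ee^{\beta Z}\le1+\beta\sum_{j=1}^Je^{j/2}e^{-(a+3+j)}\le e^{\beta\varepsilon/8}.$$
By (2), its average exceeds $\varepsilon/4$ with probability at most $e^{-\beta\varepsilon n/8}$. By Lemma 13(5), $1/\beta\le2\max\{t_1,t_J/J\}$.

**The low part.** Its mean lies in $[1-\varepsilon/50,1]$. Apply (3) with $y=\varepsilon/2$, $B=t_0$, and $V=\mathbb E[Y^2;Y\le t_0]$.

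Together these estimates prove the conclusion once
$$n\ge C\Big(\frac{\ell V}{\varepsilon^2}+\frac{\ell t_1}\varepsilon+\frac{t_J}\varepsilon\Big).\tag{9}$$
By Lemma 13(1), $t_1\le e^{6k^{1/3}}H_k(a)$ and $t_J\le e^{6k^{1/3}}H_k(a+\ell)$. There are two cases.

- If $a\ge\sigma k$, then $V\le9^k$, and $H_k(a)\le9^k/\varepsilon$ by Lemma 13(3).
- If $a<\sigma k$, then $V\le\varepsilon t_0$ by Lemma 14, and $\ell H_k(a)\le12H_k(a+\ell)$ by Lemma 13(4).

In both cases the right side of (9) is at most $Ce^{6k^{1/3}}\Psi_k(\varepsilon,\delta)$. ∎

*Proof of Theorem 8.* Assume $\|v\|_1\le\|w\|_1$, and let $F=f_vf_w$. Then $\bar F=(\Phi v)^\top\Phi w$, $\mathbb EF=v^\top w$, and $|F|\le N$. The Cauchy–Schwarz inequality and Theorem 9 give $\mathbb EF^2\le9^kN$. Also $\mathbb EF^2\le\|v\|_1^2\,\mathbb Ef_w^2\le N^{3/2}$. Apply (3) with $y=1/3$, and take a union bound over the pairs. ∎

### 5.2 Lower Bounds

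The next lemma is a one-sided, non-asymptotic form of the Plancherel–Rotach estimate. It shows that Hermite polynomials nearly attain Lemma 14. Define $b_k(s)$ and $q_k(s)$ by
$$b_k(s)=\frac{H_k(s)}{e\sqrt k},\qquad b_k(s)\,q_k(s)=\frac{e^{-s}}{35(k+s)}.$$
Note that $b_k(s)\ge e$.

**Lemma 15.** *For all $s\ge0$, $\Pr[h_k(G)^2\ge b_k(s)]\ge q_k(s)$.*

*Proof.* For $x\ge2\sqrt k$ and $0\le y\le k$, let $\rho(y)=(x+\sqrt{x^2-4y})/2$. This function decreases in $y$ and satisfies $\rho(y)=x-y/\rho(y)$. Induction on the Hermite recurrence gives $\mathrm{He}_{j+1}(x)/\mathrm{He}_j(x)\ge\rho(j)$ for $0\le j<k$. Hence
$$\log\mathrm{He}_k(x)\ge\int_0^k\log\rho(y)\,dy=k\log\rho(k)+\tfrac12(x-\rho(k))^2,$$
where the equality is integration by parts with $y=\rho(x-\rho)$.

The integral increases with $x$. At $x_0=2\sqrt k\cosh(\tau/2)$ we have $\rho(k)=\sqrt k\,e^{\tau/2}$. Using $k!\le e\sqrt k\,(k/e)^k$, we get $h_k(x)^2\ge b_k(s)$ for all $x\ge x_0$.

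Finally, $x_0^2/2=k(1+\cosh\tau)=s+\log H_k(s)$, and $4\le x_0^2\le10(k+s)$ by (8). The Gaussian tail bound $\Pr[G\ge x]\ge e^{-x^2/2}/(4x)$, valid for $x\ge2$, gives
$$\Pr[G\ge x_0]\ge\frac{e^{-s}}{4\sqrt{10(k+s)}\,H_k(s)}\ge q_k(s).\qquad∎$$

**Lemma 16.** *Let $X_1,\dots,X_n\ge0$ be i.i.d. with mean one, and suppose $\Pr[X_1\ge b]\ge q>0$, where $b\ge e$. Let $P=\Pr[|\frac1n\sum X_i-1|>\varepsilon]$.*

*(a) If $16\varepsilon n\le b$, then $P\ge\frac1{16}\min\{1,2nq\}$.*

*(b) If $nq\ge1$ and $16\varepsilon\le bq$, then $P\ge c\exp\big(-C\varepsilon^2n/(b^2q)\big)$.*

*Proof.* Write $X_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are independent and uniform on $[0,1]$. Condition on the values $V_i=\min\{U_i,1-U_i\}$. Then $\sum X_i$ is a constant plus $\sum d_i\xi_i$, where the $\xi_i$ are independent signs and $d_i=(Q(1-V_i)-Q(V_i))/2\ge0$.

Markov's inequality gives $q\le1/e$ and $Q(V_i)\le2$. So $d_i\ge(b-2)/2\ge b/8$ whenever $V_i<q$. Shifting a symmetric variable reduces its two-sided tail by at most a factor of two. Together with the contraction principle, this gives
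$$P\ge\frac14\Pr\Big[\Big|\sum_{i\le N}\xi_i\Big|>\frac{8\varepsilon n}b\Big],$$
where $N\sim\mathrm{Binomial}(n,2q)$ is independent of the signs.

In case (a), the threshold is below one. We have $N\ge1$ with probability at least $\frac12\min\{1,2nq\}$, and a nonempty sum of signs is nonzero with probability at least $1/2$.

In case (b), Cantelli's inequality gives $N\ge nq$ with probability at least $1/3$. The threshold is at most $nq/2$, so the binomial lower bound applies. ∎

*Proof of Theorem 6.* Write $m=Kn$. Call $n$ *bad* if, for some $1\le j\le k$,
$$\Pr\Big[\Big|\frac1n\sum_{i\le n}h_j(G_i)^2-1\Big|>\varepsilon\Big]>\delta .$$

**Reduction to bad $n$.** Let $\Omega$ consist of $[d]\times\{0,n,\dots,(K-1)n\}$ and $k-j$ extra unrotated symbols. Bundle all bindings formed from the $k-j$ extra symbols and any $j$ other elements of $\Omega$.

By symmetry, $Y_{i+n}=Y_i$. The variables $Y_1,\dots,Y_n$ are independent copies of $e_j^2/\binom{Kd}j$. If $n$ is bad, Lemma 12(a) and the portmanteau theorem show that this bundle fails with probability greater than $\delta$ for large $d$.

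Let $\ell=\log(1/\delta)$, $z=\log(1/\varepsilon\delta)$, and $E=\exp(Ck^{1/3}\log^{2/3}(2k))$. It suffices to prove, for each of the two terms of $\Psi_k$, that every $n$ at most $1/E$ times that term is bad.

**One large coordinate.** We claim that for $s_1\ge0$,
$$\frac{e^{-s_1}}{k+s_1}\ge5000\,\varepsilon\delta\quad\Longrightarrow\quad\text{every }n\le\frac{b_k(s_1)}{16\varepsilon}\text{ is bad}.\tag{10}$$
Apply Lemmas 15 and 16(a) in the following three cases.

- Suppose $16\varepsilon n\ge b_k(0)$. Take $j=k$, and $s\le s_1$ with $b_k(s)=16\varepsilon n$. Then $2nq_k(s)=e^{-s}/(280\varepsilon(k+s))>16\delta$.
- Suppose $e\le16\varepsilon n<b_k(0)$. Choose $j<k$ with $b_j(0)\le16\varepsilon n<b_{j+1}(0)\le e^2b_j(0)$, and $s$ with $b_j(s)=16\varepsilon n$. Lemma 13(4) gives $s\le12e^2$. So $2nq_j(s)$ is at least an absolute constant times $1/(\varepsilon k)$, which exceeds $16\delta$ by the hypothesis on $\varepsilon\delta$.
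- Suppose $16\varepsilon n<e$. Take $j=1$ and $s=0$. The failure probability is at least $q_1(0)/8>\delta$.

This proves (10).

**The first term.** Take $s_1=\max\{0,\,z-\log(5000(k+z))\}$. It satisfies the hypothesis of (10); when $s_1=0$, this uses $\varepsilon\delta\le c/k$.

If $z\le30k$, then $z-s_1\le C\log(2k)$. If $z>30k$, then $s_1\ge z/2$, and
$$\frac{2k(z-s_1)}{s_1}\le\frac{4k\log(10^4z)}z\le C\log(2k).$$
In either case, Lemma 13(1) gives $b_k(s_1)/16\ge H_k(z)/E$. So every $n\le H_k(z)/(\varepsilon E)$ is bad.

**The second term.** Assume $\varepsilon\le e^{-\sigma k}$. If $\varepsilon>e^{-\sigma k}/(10^4k)$, then items 3 and 4 of Lemma 13 give
$$9^k\ell/\varepsilon\le10^4k\,\ell\,H_k(\sigma k)\le Ck\,H_k(\sigma k+\ell)\le Ck\,H_k(z).$$
The second term is then at most $Ck$ times the first, which has already been handled.

Otherwise, let $b=b_k(\sigma k)$ and $q=q_k(\sigma k)$. Then
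$$bq\ge\frac{e^{-\sigma k}}{44k}\ge16\varepsilon,\qquad b^2q\ge\frac{9^k}{120k^{3/2}}.$$
The hypothesis of (10) holds with $s_1=\sigma k$, so every $n\le1/q$ is bad. For $1/q\le n\le c\,9^kk^{-3/2}\varepsilon^{-2}\ell$, Lemma 16(b) gives failure probability at least an absolute constant times $\sqrt\delta$. This exceeds $\delta$ when $\delta$ is below an absolute constant. ∎

*Proof of Corollary 7.* Fix $k$, and write $a=\log(1/\varepsilon)$ and $\ell=\log(1/\delta)$. By Lemma 13(2), the first term of $\Psi_k$ is $\Theta_k(\varepsilon^{-1}(a+\ell)^k)$. Also $a^k=O_k(1/\varepsilon)$.

If the indicator in $\Psi_k$ vanishes, then $1/\varepsilon=O_k(1)$, so $\varepsilon^{-2}\ell=O_k(\varepsilon^{-1}\ell^k)$. In all cases, therefore,
$$\Psi_k=\Theta_k(\varepsilon^{-2}\ell+\varepsilon^{-1}\ell^k).$$
Apply Theorem 5, and apply Theorem 6 to the largest multiple of $K$ in its range. ∎
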